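# One Non-convex Cut Can Outperform Exponentially Large Semidefinite Relaxations in Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that one non-convex cut can give a neural network verifier more power than an exponential amount of convex reasoning. The cut requires the output to have zero variance in the semidefinite program (SDP) relaxation. Lan, Zheng, and Lomuscio (2023) handle it by repeatedly solving an SDP of the original size. We construct a network with one hidden layer and a family of specifications on which, once the standard product cuts are included, one iteration removes all but a vanishing part of the relaxation gap. By contrast, every specification-independent SDP relaxation up to a stretched-exponential size removes only a vanishing part of the gap on almost all of these specifications. This remains true inside a branch-and-bound tree of the same size, and no complexity assumption is used. We also observe that the cut makes a finite SDP exact for all specifications on every compact semialgebraic set, which is impossible without it.

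## Introduction

Neural network (NN) verification seeks a proof that an affine function of a network's activations, the *specification*, is positive on a given set of inputs. In robustness analysis there is one specification for each pair of classes.

Most verifiers rest on one operation: they enclose the behaviours of the network in a convex set and minimise the specification over it. Incomplete verifiers do this once, and complete verifiers do it at every leaf of a branch-and-bound tree (Wang et al. 2021). The triangle relaxation (Ehlers 2017) meets the barrier identified by Salman et al. (2019). Tighter sets come from multi-neuron constraints (Singh et al. 2019), SDPs (Raghunathan, Steinhardt, and Liang 2018; Batten et al. 2021), and SDPs with products of linear constraints (Lan, Zheng, and Lomuscio 2022; Zhang et al. 2026).

A different route is to restore a little non-convexity. Luo, Bai, and Peng (2019) require the objective to have zero variance in the SDP. Lan, Zheng, and Lomuscio (2023) build the verifier `IterSDP` on cuts of this type and report empirical gains. Ma and Sojoudi (2020) argue that a cut in the objective direction alone is of limited use. This leaves a basic question: does the cut achieve anything that a better convex relaxation of moderate size could not?

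In this paper, we show that it does. For each large even $n$ we give a network of size $O(n^8)$ and a family of specifications with true margin $0.05-o(1)$. The methods compare as follows, up to $o(1)$ terms.

| Method | Certified margin |
|---|---|
| `LayerSDP` with product cuts | at least $-0.0556$ |
| Any SDP of size $2^{n/\ln^3 n}$, with as many branches | at most $-0.0555$ |
| First method plus one iteration of the cut | $+0.05$ |

The second row holds for all but an exponentially small fraction of the specifications, and the other rows hold for all of them. As usual for extended formulations, the competing SDP is built from the hidden layer and the input region, and then serves every specification. Some such condition is necessary, since the inequality to be verified would otherwise count as a relaxation.

Within a fixed hierarchy, it is known that treating the objective as a constraint can help (see Kurpisz, Leppänen, and Mastrolilli 2017). It is also known that denominators can lower sum-of-squares degree (Blekherman, Gouveia, and Pfeiffer 2016; Lee et al. 2016). Kothari, O'Donnell, and Schramm (2019) show that a zero-variance objective does not help that hierarchy on random constraint satisfaction problems. Lower bounds for arbitrary SDPs begin with Lee, Raghavendra, and Steurer (2015), and exponential bounds are now known for constraint satisfaction (Kothari and Lin 2026) and matching (OpenAI 2026). To our knowledge, ours is the first proof that such a bound can be overcome by solving the same small SDP a second time.

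We borrow three ideas. The upper bound uses Parrilo's (2000) certificate for the Horn form. The lower bound makes Scheiderer's (2018) local obstruction quantitative. It then passes to arbitrary SDPs by the strategy of entropy and random restriction due to Lee, Raghavendra, and Steurer (2015). We prove the versions that we need.

## Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the element-wise product. All implied constants are absolute.

Our network has an input $x_0$ in the unit box and one hidden layer $x_1=\mathrm{ReLU}(\hat x_1)$, where $\hat x_1=W_0x_0+b_0$. A specification is $f=c^\mathsf{T}x_1+c_0$, and $\gamma^*$ is its minimum over the box. Put $\mathbf x=(1,x_0,x_1)$. The *lift* of an input is $\mathbf x\mathbf x^\mathsf{T}$. For a symmetric matrix $P$ and a quadratic $g=\mathbf x^\mathsf{T}G\mathbf x$, we write $P[g]=\operatorname{tr}(GP)$.

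**The Base Relaxation.** Let $\mathcal N$ be the convex cone of affine forms generated by $1$ and the slacks of the following inequalities: the interval bounds, $x_1\ge0$, $x_1\ge\hat x_1$, and the upper side of each neuron's triangle. Let $\mathcal R$ be the set of matrices satisfying

$$
P\succeq0,\quad P[1]=1,\quad P[x_1\odot(x_1-\hat x_1)]=0,\quad P[ab]\ge0\ \ (a,b\in\mathcal N). \tag{1}
$$

This is `LayerSDP` (Batten et al. 2021) with all pairwise products of the reformulation-linearisation technique (Sherali and Adams 1990). It is compact and has polynomial size. Lan, Zheng, and Lomuscio (2023) note that product cuts can be added to their method.

If a neuron is always active, the difference between its output and its pre-activation lies in $\mathcal N\cap-\mathcal N$. By (1), this difference is in the kernel of every $P\in\mathcal R$, so we identify the two variables.

**The Cut and the Iteration.** The non-convex bound is

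$$
\gamma_{\rm ncvx}=\min\{P[f]:\ P\in\mathcal R,\ P[f^2]=P[f]^2\}. \tag{2}
$$

For one hidden layer, the parameter update of `IterSDP` reads

$$
\gamma_0=\min_{P\in\mathcal R}P[f],\qquad
\gamma_{k+1}=\gamma_k+\Big(\min_{P\in\mathcal R,\ P[f]\ge\gamma_k}P[(f-\gamma_k)^2]\Big)^{1/2}. \tag{3}
$$

Substituting an optimiser of (2) into (3) shows by induction that $\gamma_k\le\gamma_{\rm ncvx}\le\gamma^*$. Every $\gamma_k$ is therefore a certified bound.

## Convex Bounding Schemes and a Separating Network

In this section we define the convex competitors, construct the network, and state the main theorem.

**Bounding Schemes.** A set has *SDP size* at most $r$ if it is a linear image of an affine slice of the cone of $r\times r$ positive semidefinite (PSD) matrices. A *bounding scheme of size $r$* assigns to each set $R$ of inputs a set $\mathcal S(R)$ of SDP size at most $r$. We require that $\mathcal S(R)$ contains the lifts of $R$, and that $\mathcal S(R)\subseteq\mathcal S(R')$ whenever $R\subseteq R'$. The scheme need not be efficiently computable.

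Any single SDP relaxation is a scheme. So are the triangle, layer SDP and Lasserre (2001) relaxations supplied with exact bounds on $R$. Another example is a fixed library of constraints from which all those valid on $R$ are selected.

A *branch-and-bound tree* repeatedly splits the box in two by thresholding one input or one pre-activation. The tree may depend on $f$. It returns the smallest value of $\inf\{P[f]:P\in\mathcal S(R)\}$ over its leaves $R$.

**The Network.** Let $n$ be even, $N=n^4$, and $\lambda=\lceil\ln n\rceil$. The inputs are $y_{ij}=y_{ji}\in[0,1]$ for $1\le i,j\le2N$, and we abbreviate $y_i=y_{ii}$. There is a copy neuron $\mathrm{ReLU}(y_{ij})$ for each input. The other neurons are the ReLUs that occur in

$$
\pi=\sum_i\big(y_i-\mathrm{ReLU}(2y_i-1)\big)+\sum_{i\ne j}\mathrm{ReLU}(y_{ij}-y_i)+\sum_{i<j}\mathrm{ReLU}(y_i+y_j-1-y_{ij}).
$$

Each summand belongs to $\mathcal N$. Those in the first sum are triangle slacks.

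**The Specifications.** Let $A$ be the adjacency matrix of the 5-cycle and $J$ the all-ones matrix. For $t\in\mathbb R^5$, put

$$
H=2(I+A)-J,\qquad \tau=\sum_at_a,\qquad F(t)=t^\mathsf{T}Ht+\lambda(1-\tau)^2 .
$$

Choose disjoint sets $S_1,\dots,S_5\subseteq\{1,\dots,2N\}$, each of size $n^3$, whose union contains no pair $\{i,i+N\}$. Set

$$
t_a=\frac1n\sum_{i\in S_a}y_i,\qquad T_{ab}=\frac1{n^2}\sum_{i\in S_a,\,j\in S_b}y_{ij}.
$$

For a quadratic $g(t)$, let $\langle g\rangle$ be the affine form obtained by replacing each $t_at_b$ with $T_{ab}$. The specification is

$$
f=\langle F\rangle+n^8\pi. \tag{4}
$$

Through the copy neurons, this is an affine function of the hidden layer. Let $\mathcal F$ be the family indexed by all choices of $S_1,\dots,S_5$.

**Theorem 1.** *Let $\beta=1-2/\sqrt5$ and $m=\lfloor n/\ln^3n\rfloor$. For all sufficiently large even $n$:*

1) *Every $f\in\mathcal F$ satisfies $\gamma_0\ge-\beta-O(1/\ln n)$ and*
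$$-O(1/\ln n)\le\gamma_1\le\gamma^*\le0.$$

2) *Fix any bounding scheme of size $2^m$. For all but a fraction $2^{-m}$ of the $f\in\mathcal F$, every branch-and-bound tree with at most $2^m$ leaves returns at most $-\beta+O(1/\ln n)$.*

Since $\beta=0.10557\ldots$, adding $1/20$ to each specification gives the table in the Introduction. Two SDP solves then verify every instance, whereas the convex scheme verifies at most a fraction $2^{-m}$.

**Boolean Inputs.** For $z\in\{0,1\}^N$, define the input $y(z)$ by $y_i=z_i$, $y_{i+N}=1-z_i$ and $y_{ij}=y_iy_j$. On these inputs $\pi=0$ and $f=F(t)$. Each input variable and each pre-activation depends on at most two bits of $z$. The value $t=(\frac12,0,\frac12,0,0)$ is attained and gives $F=0$, so $\gamma^*\le0$.

Both parts of the theorem use the following classical facts (Lovász 1979; Parrilo 2000; de Klerk and Pasechnik 2002).

**Lemma 2.** *With indices taken modulo 5:*

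1) *$\tau\cdot t^\mathsf{T}Ht=\sum_at_a(Ht)_a^2+4\sum_at_{a-1}t_at_{a+1}$.*
2) *$H+\beta J$ is the sum of a PSD matrix and an entry-wise nonnegative matrix.*
3) *There are finitely many points $s_\alpha\in\mathbb R^5$ and real weights $w_\alpha$, independent of $\lambda$, such that $\sum w_\alpha=1$, $\sum w_\alpha F(s_\alpha\odot s_\alpha)=-\beta$, and $\sum w_\alpha p(s_\alpha)^2\ge0$ for every polynomial $p$ of degree at most two.*

*Proof.* The first item follows by expanding both sides. Put $\varphi=(\sqrt5-1)/2$. The eigenvalues of $A$ are $2$, $\varphi$ and $-1/\varphi$, so $I+\varphi A-J/\sqrt5\succeq0$. The second item follows from

$$
H+\beta J=2(I+\varphi A-J/\sqrt5)+2(1-\varphi)A.
$$

For the third, let $X=(I+\varphi(J-I-A))/(5\sqrt5)$. The complement of the 5-cycle is a 5-cycle, so $X$ is PSD. It is also nonnegative, has row sums $1/5$, and satisfies $\operatorname{tr}(HX)=-\beta$.

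Define a linear functional on polynomials of degree at most four by $1\mapsto1$, $s_a^2\mapsto1/5$ and $s_a^2s_b^2\mapsto X_{ab}$, with all other monomials sent to zero. Its moment matrix consists of the block $[\mathbf 1\ I]^\mathsf{T}X[\mathbf 1\ I]$ and nonnegative diagonal entries. Hence it is nonnegative on squares. It sends $F(s\odot s)$ to $-\beta$. Finally, every functional on this space is a finite linear combination of point evaluations. □

## One Iteration Closes the Gap

This section proves the first part of Theorem 1. We show that $\mathcal R$ nearly implies $\tau f\ge0$, and that the iteration divides out the factor $\tau$.

**Lemma 3.** *For $P\in\mathcal R$, let $e=P[\pi]$ and $u=P[(1-\tau)^2]^{1/2}$. For large $n$,*

$$
P[f]\ge\lambda u^2-\beta(1+u)^2+n^8e/2, \tag{5}
$$
$$
P[\tau f]\ge-O(\lambda n^6e). \tag{6}
$$

*Proof.* Removing one summand from $\pi$ leaves a form in $\mathcal N$. Hence, for all $j,k$, equal or not,

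$$
\pi+y_j-y_{jk}\in\mathcal N,\qquad \pi+y_{jk}-y_j-y_k+1\in\mathcal N. \tag{7}
$$

If $v$ is an input variable or one minus an input variable, then (1) gives $0\le P[\pi v]\le e$.

Put $p=y_k-\mathrm{ReLU}(2y_k-1)$. The complementarity equation of this neuron is $P[(y_k-p)(1-y_k-p)]=0$. It gives

$$
0\le P[y_k(1-y_k)]=P[p]-P[p^2]\le e.
$$

Multiplying $\pi+y_k-y_{ik}\in\mathcal N$ by $1-y_k$ now yields $0\le P[y_{ik}(1-y_k)]\le2e$. Multiplying the two forms in (7) by $y_{ik}$ then yields

$$
|P[y_{ik}y_{jk}]-P[y_{ik}y_j]|\le3e\quad\text{for all }i,j,k.
$$

By permuting the indices, and by taking $i=k$, we obtain the following equalities up to additive errors of at most $9e$:

$$
P[y_ky_{ij}]\approx P[y_jy_{ik}]\approx P[y_{ik}y_{jk}],\qquad
P[y_{jk}]\approx P[y_ky_{jk}]\approx P[y_jy_k]. \tag{8}
$$

The second chain gives $P[\langle F\rangle]\ge P[F(t)]-O(\lambda n^4e)$. The matrix with entries $P[t_at_b]$ is PSD and nonnegative. Thus Lemma 2 and the Cauchy–Schwarz inequality give

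$$
P[t^\mathsf{T}Ht]\ge-\beta P[\tau^2]\ge-\beta(1+u)^2.
$$

Together with (4), this proves (5).

Next, let $g=g_0+\sum_ag_at_a$ have coefficients in $[-1,1]$. By (8),

$$
P[y_k\langle g^2\rangle]\ge P\Big[\Big(g_0y_k+\frac1n\sum_ag_a\sum_{i\in S_a}y_{ik}\Big)^2\Big]-O(n^4e)\ge-O(n^4e).
$$

Summing over $k\in S_c$ and dividing by $n$ gives

$$
P[t_c\langle g^2\rangle]\ge-O(n^6e). \tag{9}
$$

The numbers $P[t_cT_{ab}]$ are nonnegative by (1). By (8), they are symmetric in $a,b,c$ up to $O(n^6e)$. We may therefore substitute them for the monomials $t_at_bt_c$ in the first identity of Lemma 2, at a cost of $O(n^6e)$. Using (9) with $g=(Ht)_c$, we get $P[\tau\langle t^\mathsf{T}Ht\rangle]\ge-O(n^6e)$.

Inequality (9) with $g=1-\tau$ handles the other term of $F$. Finally $P[\tau\pi]\ge0$, because $\tau,\pi\in\mathcal N$. This proves (6). □

**Proposition 4.** *For large $n$, we have $\gamma_0\ge-\beta\lambda/(\lambda-\beta)$ and $\gamma_{k+1}\ge\gamma_k/\lambda-2/n$.*

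*Proof.* The first claim follows by minimising (5) over $u$ and $e\ge0$.

If $P[f]\le0$, then (5) gives $u\le\sqrt\beta/(\sqrt\lambda-\sqrt\beta)\le\lambda^{-1/2}$ and $e\le n^{-8}$. Write $v=P[f^2]^{1/2}$. By (6) and the Cauchy–Schwarz inequality,

$$
P[f]=P[\tau f]+P[(1-\tau)f]\ge-\frac1n-\frac v{\sqrt\lambda}.
$$

This lower bound holds trivially when $P[f]>0$. With $g=-\gamma_k\ge0$, every $P\in\mathcal R$ therefore satisfies

$$
P[(f+g)^2]\ge v^2-\frac{2gv}{\sqrt\lambda}-\frac{2g}n+g^2\ge g\Big(g-\frac g\lambda-\frac2n\Big).
$$

Hence the step in (3) is at least $g-g/\lambda-2/n$. □

Since $\lambda\ge\ln n$, the first part of Theorem 1 follows.

## Convex Schemes Retain the Gap

This section proves the second part of Theorem 1. We first construct a signed mixture of Boolean inputs that has value near $-\beta$ and is nonnegative on squares of low degree. We then show that an arbitrary SDP behaves like a low-degree one on a random set of bits.

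**A Signed Mixture.** Fix a specification, and let $B$ be the set of $5n^3$ bits that determine $t$. For $\phi\in\mathbb R^5$, let $\mathbb E_\phi$ refer to independent bits such that $y_i=1$ with probability $\sin^2\phi_a$ for $i\in S_a$. The bits outside $B$ are uniform.

**Lemma 5.** *Let $1\le d\le n$ and $\varepsilon=d/n$. There is a signed measure $\mu$ on $\mathbb R^5$, depending only on $n$ and $d$, with total variation $O(1)$, such that $\Theta[g]=\int\mathbb E_\phi[g]\,d\mu(\phi)$ has these properties:*

1) *$\Theta[1]=1+O(\varepsilon)$.*
2) *$\Theta[p^2]\ge0$ for every polynomial $p(z)$ of degree at most $d$.*
3) *$\Theta[F(t')]=-\beta+O(\lambda\varepsilon)$ for every function $t'(z)$ with $\|t'-t\|\le\varepsilon$.*

*Proof.* Let $\omega$ be the probability density on $\mathbb R^5$ proportional to $(1+\|v\|)^{-10}$. It has a finite fourth moment. Let $\nu$ be the law of $v/d$ for $v\sim\omega$. With the points and weights of Lemma 2 and a large constant $C_1$, set

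$$
\mu=\sum_\alpha(w_\alpha+\varepsilon|w_\alpha|)\,\delta_{s_\alpha/n}+C_1\varepsilon^5\nu. \tag{10}
$$

The first property and the variation bound are immediate.

For the second, condition on the bits outside $B$ and write $p$ as a multilinear polynomial in the $y_i$ with $i\in\bigcup S_a$. Under $\mathbb E_\phi$ we can write $y_i=\sin^2\phi_a+\xi_i\sin\phi_a\cos\phi_a$, where the $\xi_i$ are independent with mean zero and variance one. Expanding $p$ in products of the $\xi_i$ gives

$$
\mathbb E_{v/d}[p^2]=\|\Psi(v)\|^2,
$$

where $\Psi$ is a vector of trigonometric sums with frequencies in $[-2,2]^5$.

Fix a Schwartz function $K$ whose Fourier transform equals one on this cube, so that $\Psi=K*\Psi$. For $\|v\|\le\max_\alpha\|s_\alpha\|$, the third derivatives of $K(v-v')$ are $O(\omega(v'))$. On this ball, the third derivatives of $\Psi$ are therefore $O(\sqrt Q)$, where $Q=\int\omega\|\Psi\|^2$.

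Let $\Psi_2$ be the quadratic Taylor polynomial of $\Psi$ at zero. At each point $\varepsilon s_\alpha$ we have $\|\Psi-\Psi_2\|^2=O(\varepsilon^6Q)$, and hence

$$
\big|\|\Psi\|^2-\|\Psi_2\|^2\big|\le\varepsilon\|\Psi\|^2+\frac2\varepsilon\|\Psi-\Psi_2\|^2\le\varepsilon\|\Psi\|^2+O(\varepsilon^5Q).
$$

Lemma 2 gives $\sum w_\alpha\|\Psi_2(\varepsilon s_\alpha)\|^2\ge0$. The two correction terms in (10) absorb the two errors above, which proves the second property.

Under $\mathbb E_\phi$, the variable $t_a$ has mean $n^2\sin^2\phi_a$, and its variance is at most its mean divided by $n$. Consequently

$$
\mathbb E_{s_\alpha/n}F(t')=F(s_\alpha\odot s_\alpha)+O(\lambda\varepsilon),\qquad
\mathbb E_{v/d}|F(t')|=O\big(\lambda\varepsilon^{-4}(1+\|v\|^4)\big).
$$

Substitution into (10) gives the third property. □

Intuitively, the last term of (10) explains the separation. It places mass of order $\varepsilon^5$ where $f$ is of order $\lambda\varepsilon^{-4}$. This barely changes the mean of $f$, but it makes the variance large.

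**Restricting an Arbitrary SDP.** In the next lemma, $z$ is uniform on $\{0,1\}^N$.

**Lemma 6.** *There is a positive integer $C$ with the following property. Let $L\ge1$ be an integer, and let $M(z)$ be symmetric matrices of order $r\le2^L$ with $0\preceq M\preceq I$. Let $B$ be a uniformly random set of $s$ bits, where $1\le s\le N/(CL)$. Then there are matrix polynomials $W_B(z_B)$ of degree at most $CL$ with*

$$
\mathbb E_{B,z}\big\|\,\mathbb E[M\mid z_B]-W_B^\mathsf{T}W_B\big\|\le2^{-L}.
$$

*Proof.* We begin with an entropy estimate. Put $\Phi(M)=\mathbb E\operatorname{tr}(M\ln M)$ and $\theta=\mathbb E\operatorname{tr}M$. Jensen's inequality gives $-\theta\ln(r/\theta)\le\Phi(M)\le0$.

To *erase* bit $i$ means to replace $M$ by its average $M'$ over that bit. This preserves $\theta$. Expanding in eigenbases of $M$ and $M'$, and using $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, we obtain

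$$
\Phi(M)-\Phi(M')\ge\mathbb E\|\sqrt M-\sqrt{M'}\|_F^2\ge\sum_{T\ni i}\big\|\widehat{\sqrt M}(T)\big\|_F^2. \tag{11}
$$

Here the hat denotes Fourier coefficients on the cube. The last step holds because $\sqrt{M'}$ does not depend on bit $i$.

Set $\delta=2^{-L-3}$, $q=2L+3$, $b=\lfloor N/(4q)\rfloor$ and $d=CL$. For large $C$ we have $s\le b/4$. Order the bits at random and let $B$ consist of the last $s$. We erase bits in this order during $q$ rounds, each of which uses at most $2b$ bits.

Round $j$ starts from a function $0\preceq M_j\preceq I$ of the surviving bits, with $M_0=M$. Let $\theta_j$ be its mean trace, and condition on the earlier rounds. The next $b$ erasures would lower $\Phi$ by at most $\theta_j\ln(r/\theta_j)$ in total. Choose the one with the smallest expected drop, and perform only the erasures before it. Let $V$ be the square root of the resulting function, and let $E$ be the next $b$ bits. Each bit of $E$ is uniform among the survivors, so (11) gives

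$$
\mathbb E\sum_T|T\cap E|\,\|\hat V(T)\|_F^2\le\theta_j\ln(r/\theta_j). \tag{12}
$$

Write $V=V_{\rm lo}+V_{\rm hi}$, where $V_{\rm lo}$ contains the terms with $|T\cap E|\le2q$. Now erase $E$. The cross terms of $V^\mathsf{T}V$ vanish. Define $M_{j+1}$ as the average of $V_{\rm hi}^\mathsf{T}V_{\rm hi}$ over the bits in $E$. Then $0\preceq M_{j+1}\preceq I$, $\theta_{j+1}\le\theta_j$, and

$$
\mathbb E[M_j\mid z_B]=\mathbb E[V_{\rm lo}^\mathsf{T}V_{\rm lo}\mid z_B]+\mathbb E[M_{j+1}\mid z_B]. \tag{13}
$$

If $\theta_j\ge\delta$, then $\ln(r/\theta_j)\le q$, and (12) gives $\mathbb E\theta_{j+1}\le\theta_j/2$. In all cases $\mathbb E\theta_{j+1}\le\theta_j/2+\delta$. Therefore $\mathbb E\theta_q\le r2^{-q}+2\delta\le3\delta$.

It remains to truncate $V_{\rm lo}$. Given $V$, the sets $E$ and $B$ form a uniformly random disjoint pair. Fix $T$, condition on $E\cup B$, and list $T\cap(E\cup B)$ by increasing index. If $|T\cap E|\le2q$ and $|T\cap B|>d$, then at least $d+1$ of the first $2q+d+1$ listed elements lie in $B$. This has probability at most

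$$
2^{2q+d+1}(s/b)^{d+1}\le2^{2q-d}.
$$

Let $U$ keep the terms of $V_{\rm lo}$ with $|T\cap B|\le d$. By Parseval's identity, $\mathbb E\|V_{\rm lo}-U\|_F^2\le r2^{2q-d}$. Both $U$ and $V_{\rm lo}$ have mean squared Frobenius norm at most $r$. Hence

$$
\mathbb E\|V_{\rm lo}^\mathsf{T}V_{\rm lo}-U^\mathsf{T}U\|\le2r\,2^{q-d/2}\le\delta/q
$$

for large $C$.

The function $\mathbb E[U^\mathsf{T}U\mid z_B]$ is a sum of terms $G^\mathsf{T}G$, with each $G$ of degree at most $d$ in $z_B$. Stack these matrices $G$ over all rounds to form $W_B$. Summing (13) bounds the expected error by $4\delta\le2^{-L}$. For each $B$, we keep the ordering with the least error. □

Given the above, we can now complete the proof of the main theorem.

*Proof of Theorem 1, part 2.* Let $L=\lceil10m\log_2n\rceil$ and $d=CL=O(n/\ln^2n)$. For large $n$ we have $2m\le d\le n$ and $5n^3\le N/(CL)$. Take $\mu$ and $\Theta$ from Lemma 5.

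*Subcubes.* Consider a subcube $\rho$ that fixes at most $2m$ bits, and put $R_\rho=\{y(z):z\in\rho\}$. Write $z^\rho$ for $z$ with the fixed bits overwritten. In the affine slice that defines $\mathcal S(R_\rho)$, choose a PSD matrix $Z(z)$ whose image is the lift of $y(z^\rho)$.

Restrict these matrices to the sum of their ranges, which has dimension $r\le2^m$. Let $Z_*$ maximise the determinant over their convex hull. First-order optimality gives $\operatorname{tr}(Z_*^{-1}Z(z))\le r$. Thus Lemma 6 applies to $M=r^{-1}Z_*^{-1/2}ZZ_*^{-1/2}$, which does not depend on the specification. Define

$$
\Delta=\int\mathbb E_\phi\big\|\,\mathbb E[M\mid z_B]-W_B^\mathsf{T}W_B\big\|\,d|\mu|(\phi).
$$

Lemma 5 gives $\Theta[W_B^\mathsf{T}W_B]\succeq0$, and so $\Theta[Z]\succeq-r\Delta Z_*$.

For a uniformly random specification, $B$ is uniform, and each bit of $B$ is independently used either as $y_i$ or as $y_{i+N}$. Averaging over these last choices makes $z$ uniform, whatever $\phi$ is. Therefore $\mathbb E\Delta=O(2^{-L})$.

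There are at most $(2N+1)^{2m}$ subcubes under consideration. By Markov's inequality, $r\Delta\le n^{-5}$ holds for all of them simultaneously, except with probability

$$
O\big((2N+1)^{2m}\,n^5\,2^{m-L}\big)\le2^{-m}.
$$

Fix a specification outside this exceptional set. For each $\rho$, the matrix

$$
\frac{\Theta[Z]+n^{-5}Z_*}{\Theta[1]+n^{-5}}
$$

is PSD and is an affine combination of the $Z(z)$. Its image $P$ therefore lies in $\mathcal S(R_\rho)$. Overwriting the fixed bits moves $t$ by at most $2m/n\le d/n$. Moreover, $f=O(\lambda n^4)$ on Boolean inputs, so the term $n^{-5}Z_*$ contributes $O(\lambda/n)$. Lemma 5 now gives

$$
P[f]=-\beta+O(\lambda d/n)=-\beta+O(1/\ln n). \tag{14}
$$

*Trees.* We use the halving argument familiar from tree-like resolution (Pudlák and Impagliazzo 2000). Descend from the root while maintaining a subcube $\rho$ such that $R_\rho$ lies in the current region. If $R_\rho$ lies in one child, move there. Otherwise, either child can be forced by fixing at most two more bits, and we force the child with fewer leaves.

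The second case occurs at most $m$ times. We thus reach a leaf $R\supseteq R_\rho$ with at most $2m$ bits fixed. Since $\mathcal S(R)\supseteq\mathcal S(R_\rho)$, equation (14) completes the proof. □

**Specification-dependent Cuts.** The matrix in (14) comes from a signed measure that is nonnegative on squares of degree $d$. Its marginal on any $2m$ bits is therefore a probability distribution. It follows that the matrix satisfies every convex constraint that is valid on the leaf and involves at most $m$ inputs and neurons. Part 2 of Theorem 1 thus survives any number of such constraints, even if they are chosen after seeing $f$.

## Exactness for All Specifications

Networks with polynomial or gated ReLU units have semialgebraic reachable sets, and for these no finite SDP need be exact. For example, the convex hull of the vectors of monomials of degree at most four over $[0,1]^3$ has no finite SDP size (Scheiderer 2018). The cut removes this obstruction. This is a short consequence of known degree bounds, in the spirit of the infeasibility certificates of Parrilo (2000).

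**Theorem 7.** *For every nonempty compact semialgebraic set $K$, there is a compact set $\mathcal S$ of finite SDP size that contains $(1,x)(1,x)^\mathsf{T}$ for all $x\in K$ and has the following property. With $\mathcal S$ in place of $\mathcal R$, every affine $f$ satisfies*
$$\lim_k\gamma_k=\gamma_{\rm ncvx}=\min_Kf.$$

*Proof.* A closed semialgebraic set is a finite union of sets $\{g_{i1}\ge0,\dots,g_{il}\ge0\}$ (Bochnak, Coste, and Roy 1998, Theorem 2.7.2). Thus $K$ is the projection of the bounded zero set of

$$
h_1(x,w)=\prod_i\sum_j(g_{ij}(x)-w_j^2)^2.
$$

Add a variable $w_0$ and the equation $h_2=\|x\|^2+\|w\|^2+w_0^2-\kappa=0$. For large $\kappa$, the projection is unchanged.

Let $\gamma<\min_Kf$. The system $h_1=h_2=f-\gamma=0$ has no real solution. The effective real Nullstellensatz (Lombardi, Perrucci, and Roy 2020) then gives

$$
-1=\sigma+a_1h_1+a_2h_2+a_3(f-\gamma), \tag{15}
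$$

where $\sigma$ is a sum of squares. Every term has degree at most a number $D$ that depends only on the numbers of variables and equations and on their degrees. In particular, $D$ is independent of $f$ and $\gamma$.

Consider the linear functionals $\ell$ on polynomials of degree at most $2D$ that satisfy $\ell(1)=1$, are nonnegative on squares, and vanish on multiples of $h_1$ and $h_2$. They form an affine slice of a PSD cone, which is compact because of $h_2$. Let $\mathcal S$ consist of their moment matrices indexed by $(1,x)$.

Equation (15) gives $\ell(a_3(f-\gamma))\le-1$, so $\ell((f-\gamma)^2)>0$ by the Cauchy–Schwarz inequality. Hence the continuous function $\gamma\mapsto\min_{P\in\mathcal S}P[(f-\gamma)^2]$ is positive below $\min_Kf$. This proves that (2) is exact. The sequence (3) is nondecreasing and bounded by $\min_Kf$, so its steps tend to zero. Its limit must therefore be $\min_Kf$. □

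## Conclusions

We showed that the zero-variance cut cannot be replaced by convex strengthening of moderate size. On an explicit network, two solves of one polynomial-size SDP verify specifications that defeat all convex schemes up to a stretched-exponential size, even with branching. On semialgebraic sets, the cut also attains an exactness that finite convex SDPs cannot.

The result has limits. The instances are constructed, the gap is inverse-polynomial relative to the output weights, and the proof uses the product cuts in (1). We do not know whether the separation holds for `LayerSDP` without those cuts, or how often the same mechanism occurs in trained networks.
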